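# An Elementary Proof of the GP-BUCB Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof is given of the high-probability bound $R_T\le\sqrt{C_1Te^{2C}\alpha_T\gamma_T}+2$ for the batch rule GP-BUCB, where $k(x,x)\le1$ and $C$ bounds the information in the pending observations. The proof keeps the original constants and covers all three original assumptions: a Gaussian process on a finite set, a smooth Gaussian process on a compact convex set, and a function of bounded RKHS norm with bounded martingale noise. It rests on one volume argument and one convexity inequality.

With the exploration schedule printed in US Patent 9,342,786, the proof covers fixed batch sizes and fixed delays. With the index of the schedule shifted, it covers arbitrary feedback. Two supplements treat the printed schedule under irregular feedback. It remains valid for bounded lags if $C$ bounds every possible batch. It can fail, under the second and third assumptions, if $C$ bounds only the batches actually formed.

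## References Cited

1. A. Krause, T. Desautels, J. W. Burdick. US Patent 9,342,786 B2, 2016.
2. T. Desautels, A. Krause, J. W. Burdick. Parallelizing exploration–exploitation tradeoffs with Gaussian process bandit optimization. ICML, 2012.
3. T. Desautels, A. Krause, J. W. Burdick. Journal version of [2]. JMLR 15:4053–4103, 2014.
4. N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. arXiv:0912.3995.
5. V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
6. S. R. Chowdhury, A. Gopalan. On batch Bayesian optimization. arXiv:1911.01032.
7. J. Whitehouse, Z. S. Wu, A. Ramdas. On the sublinear regret of GP-UCB. arXiv:2307.07539.
8. D. Martinez-Taboada, T. Gonzalez, A. Ramdas. Vector-valued self-normalized concentration inequalities beyond sub-Gaussianity. arXiv:2511.03606.
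9. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22, 1994.
10. A. Blum, A. Kalai. Universal portfolios with and without transaction costs. Machine Learning 35, 1999.

## Technical Field

This paper concerns the regret of Gaussian process bandit algorithms that choose new experiments while earlier ones are still running.

## Background

When noisy experiments run in parallel, each is chosen without the latest results. GP-BUCB [1–3] shrinks the posterior variance as though those results had arrived, and widens its confidence intervals by a factor $e^C$ to compensate. The main theorem of [1] says that the sequential regret bound grows by the same factor.

The passage from confidence intervals to regret is short. The work lies in the intervals, which come from three arguments of Srinivas et al. [4]. A finite domain takes a union bound. A convex domain takes a sequence of grids and a rounding of the maximizer. A function in a reproducing kernel Hilbert space (RKHS) takes a truncated martingale, Freedman's inequality and an induction, following [5].

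Later work shortened the RKHS case. Chowdhury and Gopalan [6] analyze a batch rule with a different schedule by quoting a self-normalized inequality. Such inequalities are usually proved by Gaussian mixing, extended to infinite dimension (see [7], which credits Abbasi-Yadkori). Martinez-Taboada, Gonzalez and Ramdas [8] instead apply an inequality of Pinelis [9] to a hyperbolic cosine potential. The mixture width and the Bernstein-type width of [8] both contain a term in $\log(1/\delta)$ that is not multiplied by the information gain $\gamma_t$. They therefore do not directly justify the schedule of [1] when $\gamma_t$ is small.

What is wanted is a short proof that reaches the original constants without importing these results.

## Summary

Two lemmas, both proved in full, replace the three arguments.

Lemma 1 treats finite and convex domains together. If the largest upper confidence bound is too low, the bound fails at every near-optimal point. Those points have substantial volume, so Markov's inequality applies and no grid is needed. Their volume is estimated by shrinking the domain toward the maximizer, a device used by Blum and Kalai [10] for portfolios.

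Lemma 2 treats the RKHS case. Its potential is that of [8], and it extends Pinelis's Hoeffding-type bound [9] to shrinking norms. The simplification is that, for bounded noise, its one-step estimate follows from the convexity of $\cosh\sqrt z$, by Hoeffding's chord argument. No mixture, truncation or quoted martingale inequality is needed, and the squared noise bound is proportional to $\gamma_t$, as the schedule requires.

The remaining steps are the optimism argument and variance sum of [4] and the variance ratio of [1–3]. They are reproved below. The closing Propositions 2 and 3 concern only the index of the printed schedule, and the proof of Theorem 1 does not use them.

## Detailed Description

### The model

Round $t$ selects $x_t\in D$ and produces $y_t=f(x_t)+\varepsilon_t$. Write $f^*=\sup_Df$, $r_t=f^*-f(x_t)$ and $R_T=\sum_{t\le T}r_t$. The algorithm models $f$ as a zero-mean Gaussian process with kernel $k$ and noise variance $\sigma_n^2>0$. As in [4], $k(x,x)\le1$. The posterior mean and variance are

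$$\mu_s(x)=\mathbf k(K+\sigma_n^2I)^{-1}y_{1:s},\qquad \sigma_s^2(x)=k(x,x)-\mathbf k(K+\sigma_n^2I)^{-1}\mathbf k^{\mathsf T},\tag{1}$$

where $\mathbf k=(k(x,x_i))_{i\le s}$ and $K=(k(x_i,x_j))_{i,j\le s}$.

Put $w_t=\sigma_{t-1}^2(x_t)/\sigma_n^2$. The information gain is $I_T=\frac12\sum_{t\le T}\log(1+w_t)$, and $\gamma_T$ is its supremum over all sequences of $T$ points. Let $C_1=8/\log(1+\sigma_n^{-2})$. Concavity gives $z\log(1+\sigma_n^{-2})\le\log(1+z\sigma_n^{-2})$ on $[0,1]$, so every sequence satisfies

$$\sum_{t\le T}\sigma_{t-1}^2(x_t)\le C_1\gamma_T/4.\tag{2}$$

### The decision rule

In round $t$ only $y_{1:\mathrm{fb}[t]}$ is available, where $\mathrm{fb}[t]<t$. GP-BUCB selects

$$x_t\in\operatorname*{argmax}_{x\in D}\big[\mu_{\mathrm{fb}[t]}(x)+\sqrt{\beta_t}\,\sigma_{t-1}(x)\big].\tag{3}$$

The feedback times may be chosen online, provided $y_{1:s}$ determines whether $\mathrm{fb}[t]=s$ and, if so, determines $x_t$. Call the feedback *$B$-parallel* if $\mathrm{fb}[t]=0$ for $t\le B$ and $\mathrm{fb}[t]\ge t-B$ afterwards. This includes batches of size $B$ and a delay of $B$ rounds.

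When $\mathrm{fb}[t]=0$, rule (3) maximizes $\sigma_{t-1}$ for every $\beta_t>0$. The value $\alpha_0$, which [1] leaves undefined, may thus be any positive number.

The hypothesis on the pending observations is

$$I\big(f(x);y_{\mathrm{fb}[t]+1:t-1}\mid y_{1:\mathrm{fb}[t]}\big)\le C\quad\text{for all }x,t.\tag{4}$$

This information is computed in the Gaussian model. It is a difference of two Gaussian entropies, equal to $\log(\sigma_{\mathrm{fb}[t]}(x)/\sigma_{t-1}(x))$ unless $k(x,x)=0$. Hence (4) says that $\sigma_{\mathrm{fb}[t]}\le e^C\sigma_{t-1}$.

### The regret bound

**Theorem 1.** *Let $\delta\in(0,1)$. Assume (4) and one of Sets 1–3 below. Then*

$$\Pr\Big\{R_T\le\sqrt{C_1Te^{2C}\alpha_T\gamma_T}+2\ \text{ for all }T\ge1\Big\}\ge1-\delta\tag{5}$$

*in each of the following situations:*

- *(a) $\beta_t=e^{2C}\alpha_{\mathrm{fb}[t]}$ and the feedback is $B$-parallel.*
- *(b) $\beta_t=e^{2C}\alpha_{\mathrm{fb}[t]}$ and the feedback is arbitrary, under Set 1, or under Set 3 with $\delta\le3/4$.*
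- *(c) The feedback is arbitrary, and $\beta_t=e^{2C}\alpha_{\mathrm{fb}[t]+1}$ (Sets 1 and 3) or $\beta_t=e^{2C}\alpha_t$ (Set 2).*

Parts (a) and (b) use the schedule printed in [1, 2], and part (c) uses the shifted schedules of [3]. The assumptions, with details taken from [2], are these.

**Set 1.** $D$ is finite, $f$ and the noise follow the Gaussian model, and $\alpha_t=2\log(|D|t^2\pi^2/(6\delta))$.

**Set 2.** $D\subseteq[0,l]^d$ is compact and convex, and $f$ and the noise follow the Gaussian model. Sample paths are differentiable, with $\Pr\{\sup_D|\partial_jf|>L\}\le ae^{-(L/b)^2}$ for all $j$ and $L>0$. The schedule, assumed positive, is

$$\alpha_t=2\log\big(2t^2\pi^2/(3\delta)\big)+2d\log(t^2\tau),\qquad \tau=dbl\sqrt{\log(4da/\delta)}.$$

**Set 3.** $D$ is arbitrary, $f$ has RKHS norm at most $M$, the noise is a martingale difference sequence with $|\varepsilon_t|\le\sigma_n$, and $\alpha_t=2M^2+300\gamma_t\log^3(t/\delta)$.

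### Optimism from volume

Assume Set 1 or 2. Let $\nu$ be the uniform probability measure on $D$. In Set 2 this is normalized Lebesgue measure within the affine hull of $D$.

Let $s$ be a fixed integer or $\mathrm{fb}[t]$, and let $x$ be determined by $y_{1:s}$. Given those data, $f(x)$ is $N(\mu_s(x),\sigma_s^2(x))$. The normal tail bound $e^{-h/2}/\sqrt{2\pi h}$ gives, for either sign and $h\ge2$,

$$\Pr\big\{\pm(f(x)-\mu_s(x))>\sqrt h\,\sigma_s(x)\big\}\le e^{-h/2}/3.\tag{6}$$

**Lemma 1.** *Let $h\ge2$, $\eta\ge0$ and $v>0$. The probability that both*

$$\nu\{f\ge f^*-\eta\}\ge v\qquad\text{and}\qquad f^*>\eta+\sup_D\big[\mu_s+\sqrt h\,\sigma_s\big]$$

*hold is at most $e^{-h/2}/(3v)$.*

*Proof.* If both hold, the set $\{f>\mu_s+\sqrt h\,\sigma_s\}$ contains $\{f\ge f^*-\eta\}$ and so has measure at least $v$. Its expected measure is at most $e^{-h/2}/3$, by (6) and Fubini's theorem. Apply Markov's inequality. ∎

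### Confidence from convexity

Assume Set 3 and work in the RKHS. Put

$$\varphi_t=\frac{k(x_t,\cdot)}{\sigma_n},\qquad V_t=I+\sum_{i\le t}\varphi_i\otimes\varphi_i,\qquad S_t=\sum_{i\le t}\frac{\varepsilon_i}{\sigma_n}\varphi_i.$$

The Hilbert norms $\|g\|_t=\langle g,V_t^{-1}g\rangle^{1/2}$ decrease with $t$. By the matrix inversion lemma, (1) reads $\sigma_t(x)=\|k(x,\cdot)\|_t$ and $V_t\mu_t=\sum_{i\le t}y_i\varphi_i/\sigma_n$. Thus $f-\mu_t=V_t^{-1}(f-S_t)$. With $N_t=\|S_t\|_t$, Cauchy–Schwarz gives

$$|f(x)-\mu_t(x)|\le(M+N_t)\,\sigma_t(x).\tag{7}$$

Also $\|\varphi_t\|_t^2=\sigma_t^2(x_t)/\sigma_n^2=w_t/(1+w_t)\le\log(1+w_t)$. In particular $N_1^2\le\min\{1,2\gamma_1\}$, while $N_0=0$.

**Lemma 2.** *For $u>0$, $\Pr\{N_t>2\sqrt{\gamma_tu}\}\le2e^{-u}$.*

*Proof.* Let $g,g'$ be vectors in a Hilbert space, with norms $A,A'$ and inner product $cAA'$, where $|c|\le1$. For $|\epsilon|\le1$,

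$$\|g+\epsilon g'\|^2\le A^2+A'^2+2\epsilon cAA'=\tfrac{1+\epsilon c}2(A+A')^2+\tfrac{1-\epsilon c}2(A-A')^2.$$

The function $\cosh\sqrt z=\sum_jz^j/(2j)!$ is increasing and convex on $[0,\infty)$. So if $\epsilon$ is random with mean zero,

$$\mathbb E\cosh\|g+\epsilon g'\|\le\tfrac12\cosh(A+A')+\tfrac12\cosh(A-A')=\cosh A\cosh A'\le e^{A'^2/2}\cosh A.$$

Condition on $y_{1:t-1}$, which determines $x_t$, $I_t$ and $\|\cdot\|_t$. In that norm take $g=\lambda S_{t-1}$, $g'=\lambda\varphi_t$ and $\epsilon=\varepsilon_t/\sigma_n$. Since $\|S_{t-1}\|_t\le N_{t-1}$,

$$\mathbb E[\cosh\lambda N_t\mid y_{1:t-1}]\le e^{\lambda^2(I_t-I_{t-1})}\cosh\lambda N_{t-1}.$$

Hence $\mathbb E[e^{-\lambda^2I_t}\cosh\lambda N_t]\le1$, and so $\mathbb Ee^{\lambda N_t}\le2e^{\lambda^2\gamma_t}$. Apply Markov's inequality with $\lambda=\sqrt{u/\gamma_t}$. (If $\gamma_t=0$, then $N_t=0$.) ∎

### Proof of Theorem 1

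Consider $t\le T$. Write $s=\mathrm{fb}[t]$ and $\beta_t=e^{2C}\alpha_m$. If $s=0$, the value of $\beta_t$ does not affect the action, and we take $m=T$. In all cases $\max\{1,s\}\le m\le T$. Suppose that

$$f^*\le\eta+\sup_D\big[\mu_s+\sqrt{\alpha_m}\,\sigma_s\big],\tag{U}$$

$$f(x_t)\ge\mu_s(x_t)-\sqrt{\alpha_T}\,\sigma_s(x_t).\tag{L}$$

By (4) and (3), the supremum in (U) is at most $\mu_s(x_t)+\sqrt{\beta_t}\,\sigma_{t-1}(x_t)$. Subtracting (L) and using (4) again gives

$$r_t\le\eta+2e^C\sqrt{\alpha_T}\,\sigma_{t-1}(x_t).\tag{8}$$

By Cauchy–Schwarz and (2), the last terms sum to at most $\sqrt{C_1Te^{2C}\alpha_T\gamma_T}$. It remains to establish (8) for all $t\le T$ on one event of probability at least $1-\delta$, and to sum the errors $\eta$. Put $\delta_m=6\delta/(\pi^2m^2)$, so that $\sum_m\delta_m=\delta$.

**Set 1.** We may assume $|D|\ge2$, so $\alpha_1\ge2$. By Lemma 1 with $\eta=0$ and $v=1/|D|$, (U) fails for a given pair $(s,m)$ with probability at most $\delta_m/3$. Each $m$ is paired only with $s=0$ and with one other value: $m$, $m-1$ or $\mathrm{fb}[m]$, according to the schedule. By (6), (L) holds with $\alpha_t$ in place of $\alpha_T$, except with probability $\delta_t/3$. The total failure probability is at most $\delta$.

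**Set 2.** Except with probability $\delta/4$, all partial derivatives are bounded by $\tau/(dl)$. Then, for a maximizer $x^*$, any $x\in D$ and $\lambda\in[0,1]$,

$$f\big(x^*+\lambda(x-x^*)\big)\ge f^*-\lambda\tau.$$

These points form a copy of $D$ scaled by $\lambda$ and contained in $D$. Therefore

$$r_t\le\tau,\qquad \nu\{f\ge f^*-\eta\}\ge(\eta/\tau)^d\quad(0<\eta\le\tau).\tag{9}$$

Take $\eta=1/m^2$. If $m^2\tau<1$, then (8) follows from $r_t\le\tau$. Otherwise apply Lemma 1 with $v=(m^2\tau)^{-d}$, which bounds the failure probability of (U) by $\delta_m/12$ for each pair. By (6), except with probability $\delta_t/12$, (L) holds with $\alpha_T$ replaced by $\rho_t=2\log(4/\delta_t)$. Here $\rho_t\le\alpha_T$, because $T^2\tau\ge1$. Counting pairs as before, the total failure probability is at most $\delta/2$.

**Set 3.** Apply Lemma 2 at each $s\ge2$ with $u=4\log(s/\delta)$. Except with probability $\sum_{s\ge2}2(\delta/s)^4<\delta$, we have $N_s\le4\sqrt{\gamma_m\log(m/\delta)}$ whenever $m\ge\max\{2,s\}$. For $s\le1$ this uses the deterministic bounds on $N_0$ and $N_1$. Since $\sqrt{\alpha_m}\ge M+\sqrt{150\gamma_m\log^3(m/\delta)}$ and $150\log^22>64$,

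$$M+2N_s\le\sqrt{\alpha_m}\qquad(m\ge\max\{2,s\}).\tag{10}$$

Together with (7) and $M\le\sqrt{\alpha_1}$, this gives (L) always, and (U) with $\eta=0$ unless $s=m=1$. In that case $N_1\sigma_1\le1$ gives (U) with $\eta=1$. If $\delta\le3/4$, then $\eta=0$ works there too, because $(M+N_1)^2\le2M^2+4\gamma_1\le\alpha_1$.

**The errors.** In (b), and in (c) under Sets 1 and 3, every $\eta$ is zero. Otherwise $\eta\le1/m^2$. Rounds with $s=0$ contribute at most $T/T^2$. The others have $m\ge t-B\ge1$ in (a) and $m=t$ in (c), so they contribute at most $\sum_{j\le T}j^{-2}\le2-1/T$. The total is at most $2$. ∎

### When C bounds every possible batch

For fixed feedback times, [1] chooses $C$ to bound all possible batches, and [2] makes this a hypothesis. The printed schedule then works for every pattern of bounded lag.

**Proposition 2.** *Assume (4), one of Sets 1–3, and $t-\mathrm{fb}[t]\le B$ for all $t$. Assume also that $I(f(x);y_A)\le C$ for every $x$ and every list $A$ of at most $B-1$ points. Then (5) holds with $\beta_t=e^{2C}\alpha_{\mathrm{fb}[t]}$, for every $\delta\in(0,1)$.*

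*Proof.* Set 1 is Theorem 1(b). Put $W^2=e^{2C}C_1\gamma_T/4$, so that the target is $2W\sqrt{T\alpha_T}+2$. Let $\kappa=\sigma_0(x_1)=\max_D\sigma_0$. Applying (2) to the sequence that repeats $x_1$ gives $\min\{B,T\}\kappa^2\le W^2$. Work on the events constructed above.

*Set 3.* Only $T\ge2$ needs attention. By (10), $M+N_s+N_1\le\sqrt{\alpha_T}$, so (L) holds with multiplier $\sqrt{\alpha_T}-N_1$. At most $\min\{B,T\}$ rounds have $s=1$, and in them (U) holds with $\eta=N_1\kappa$. Hence $R_T\le(2\sqrt{\alpha_T}-N_1)W\sqrt T+N_1W\sqrt T$, as required.

*Set 2.* By (9) we may assume $T^2\tau\ge1$. Each of the next two cases adds at most $\delta/12$ to the failure probability.

If $T\le B$, apply (U) with $s=0$ and $m=T$ to both $f$ and $-f$. This gives $r_t\le2/T^2+2\kappa\sqrt{\alpha_T}$, which suffices.

If $T>B$, define for $1\le s<B$

$$\eta_s=\frac1{(B+1)^2\min\{1,s^2\tau\}},\qquad h_s=\rho_s+2d\log\frac\tau{\eta_s}=\min\{\rho_s,\alpha_s\}+2d\log\big((B+1)^2\tau\big).$$

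When $\eta_s\le\tau$, Lemma 1 gives (U) with error $\eta_s$ and level $h_s$, except with probability $\delta_s/12$. Use this in the rounds $t\le B$ with $s\ge1$ and $\eta_s\le\tau$. In those rounds put $e_t=(\sqrt{h_s}-\sqrt{\alpha_s})_+$, and elsewhere put $e_t=0$. Then

$$r_t\le\eta+e_t\kappa+\big(\sqrt{\alpha_m}+\sqrt{\rho_T}\big)e^C\sigma_{t-1}(x_t),$$

where $\eta=\min\{\tau,\eta_s\}$ if $t\le B$ and $s\ge1$, and $\eta=\min\{\tau,m^{-2}\}$ otherwise.

Let $\Delta=\alpha_T-\rho_T$. Since $h_s\le\min\{\alpha_T,\alpha_s+\Delta\}$, every nonzero $e_t$ satisfies

$$e_t^2\le(h_s-\alpha_s)^2/h_s\le\Delta(1-\alpha_s/\alpha_T).$$

Put $P=1-\sum_{t\le T}\alpha_m/(T\alpha_T)$ and $Q=\Delta/\alpha_T$, both in $[0,1]$. By Cauchy–Schwarz, the terms other than $\eta$ sum to at most

$$W\sqrt{T\alpha_T}\,\big(\sqrt{PQ}+\sqrt{1-P}+\sqrt{1-Q}\big)\le2W\sqrt{T\alpha_T},$$

using $\sqrt{PQ}\le(P+Q)/2$ and $\sqrt{1-z}\le1-z/2$.

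Finally, let $\tau'=\min\{1,\tau\}$. The first $B$ errors total at most $B\min\{\tau,1/((B+1)^2\tau')\}\le\min\{1,1/(4\tau')\}$. The rest total at most $\tau'+\pi^2/6-1$. The sum is at most $\pi^2/6+1/4<2$. ∎

### When C bounds only the batches formed

The patent also applies its theorem to batches of adaptive length, where only (4) is known. In that generality the printed schedule is incorrect, so Theorem 1(b) cannot be extended to all cases.

**Proposition 3.** *Fix $C>0$ and let $\beta_t=e^{2C}\alpha_{\mathrm{fb}[t]}$. There are instances satisfying (4) for which (5) fails, under Set 2 for each $\delta<1/2$, and under Set 3 for all $\delta$ sufficiently close to $1$.*

*Proof.* Both examples have a finite-rank kernel with $k(0,0)=0$. Let $\mathrm{fb}[t]$ be the last round before $t$ with a nonzero action, or $0$ if there is none. Pending observations carry no information, so (4) holds. Put $\beta=e^{2C}\alpha_1$.

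If every $x\ne0$ has a negative score in round 2, the rule selects $0$ forever. If also $f^*>0$, the regret grows linearly. The bound in (5) is $o(T)$, because $\gamma_T=O(\log T)$. It therefore suffices to make these two conditions hold with probability greater than $\delta$.

*Set 2.* Take $D=[0,1]$, $a=2$ and $b=1$, which fixes $\beta$. Let $\psi$ be a smooth curve on the unit sphere of $\mathbb R^J$ that visits each basis vector at some $x>0$. With independent standard normal $\xi_0\in\mathbb R$ and $\xi\in\mathbb R^J$, and $0<c\le1/2$, put

$$f(x)=\theta x\big(\xi_0+c\langle\xi,\psi(x)\rangle\big),\qquad\sigma_n=\theta c.$$

Then $x_1=1$, and

$$\mu_1(x)=xy_1\frac{1+c^2\langle\psi(x),\psi(1)\rangle}{1+2c^2},\qquad\sigma_1^2(x)\le\operatorname{Var}\big(f(x)-xy_1\big)\le5\theta^2c^2x^2.$$

The fraction is at least $1/2$. So all $x>0$ have negative scores if $y_1<-5\theta c\sqrt\beta$. The probability of this does not depend on $J$ or $\theta$, and exceeds $\delta$ for small $c$. Fix such a $c$. As $J\to\infty$, $\Pr\{f^*>0\}\ge\Pr\{\xi_0+c\max_i\xi_i>0\}\to1$, so fix $J$ for which the joint probability exceeds $\delta$. Then take $\theta>0$ so small that $k(x,x)\le1$ and $\mathbb E\exp(\sup|f'|^2)\le2$. Markov's inequality gives the smoothness condition.

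*Set 3.* Let $u=1-\delta$, $D=\{0,1\}$, $k(x,x')=xx'$, $\sigma_n=1$, $M=u^2$ and $f(x)=u^2x$. Let $\varepsilon_1=-u$ with probability $1/(1+u)>\delta$ and $\varepsilon_1=1$ otherwise, with no later noise. Here $\beta=O(u^3)$. When $\varepsilon_1=-u$, the score of $x=1$ in round 2 is $(u^2-u)/2+\sqrt{\beta/2}$, which is negative for small $u$. ∎

## What Is Established

1. The bound (5) holds with its original constants under Sets 1–3: with the printed schedule for $B$-parallel feedback, and with the shifted schedules for arbitrary feedback.
2. The printed schedule is valid for all lags at most $B$ when $C$ bounds every possible batch.
3. Under (4) alone and arbitrary feedback, the printed schedule is valid for Set 1 and for Set 3 with $\delta\le3/4$. It can fail for Set 2, and for Set 3 with $\delta$ near $1$.
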